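# How many points determine a tail dependence function in high dimensions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum distance procedures fit and test a model for multivariate extremes through finitely many values of the stable tail dependence function. The fitted model is then used at other points. We find how many values are needed to justify this step. In dimension $d$, the least number of fixed points that determine every tail dependence function everywhere up to a factor $K$ is $K^{\Theta(\sqrt d/K)}$, for all $K$ between $2$ and a constant times $\sqrt d$. No other linear statistics improve this order. With fewer points, there are two models that differ by a factor $K$ and that the chi-square goodness-of-fit test cannot tell apart. Updating the points along with the fit breaks the barrier: $\exp(d^{1/3+o(1)})$ values then suffice. The standard models need much less. Among all tail dependence functions, a Brown–Resnick model is determined up to a small relative error by its margins of order $O(\log^3 d)$, while no fixed order is enough. This gives a least squares test on quasi-polynomially many points that certifies the whole fitted function.

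## 1 Introduction

A flood defence fails when the water is too high at one of its many sections, and a financial system is in distress when one of its institutions is. The probabilities of such events are governed by the stable tail dependence function $\ell$, a function of $d$ variables. When $d$ is large, inference rests on summaries of $\ell$. Examples are weighted integrals (Einmahl, Krajina and Segers, 2012), pairwise coefficients (Kiriliouk and Zhou, 2022), and the low-dimensional margins in a composite likelihood (Castruccio, Huser and Genton, 2016).

Einmahl, Kiriliouk and Segers (2018) take as summaries the values of $\ell$ at $q$ points. They match these to a parametric model by continuous updating weighted least squares, and they derive a chi-square test from the minimal distance. Their points may involve any number of variables, so that the method can reach higher-order interactions. The points are only required to identify the parameter within the model. As the authors observe, their test differs from an omnibus test in that it makes just $q$ comparisons. It is therefore not known what a good fit says about $\ell$ elsewhere.

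Later work has not settled this. Bücher, Choi, Effertz and Volgushev (2026) control the sampling error of the summaries in growing dimension. Strokorb and Schlather (2015), Yuen, Stoev and Cooley (2020) and Janßen, Neblung and Stoev (2023) study the models compatible with given extremal coefficients. None of these papers determines how many summaries are needed, or how many variables they must involve.

Our aim is to answer these two questions. The main result is that determining every $\ell$ everywhere up to a factor $K$ takes $q$ fixed points with
$$
\log q\asymp \frac{\sqrt d}{K}\,\log K .
$$
A factor of two thus costs $\exp\{\Theta(\sqrt d)\}$ points. Polynomially many points achieve a factor of order $\sqrt d$ and no better, whereas all margins of a fixed order leave a factor of order $d$. We next show that if the points, and not just the weights, follow the fitted model, then the exponent $1/2$ falls to at most $1/3$. Finally, the three models studied by Einmahl, Kiriliouk and Segers (2018) are far from the worst case. Against arbitrary alternatives, margins of bounded order suffice for the logistic model, of polylogarithmic order for the Brown–Resnick process, and of order about $\log_2 r$ for a max-linear model with $r$ factors.

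The closest earlier results belong to complexity theory. Linial and Nisan (1990) showed that intersections of up to about $\sqrt d$ events are needed to approximate the probability of a union of $d$ events. The set disjointness matrix has approximate rank $\exp\{\Theta(\sqrt d)\}$ (Razborov, 2003; Aaronson and Ambainis, 2005; Klivans and Sherstov, 2010), and for bounded $K$ our lower bound is close to this fact. What is new is the matching order for all $K$, which depends on the marginal constraints on $\ell$, and its attainment by point evaluations, uniformly over real arguments. Other borrowed ideas are credited where they are used.

Section 2 treats arbitrary tail dependence functions, with fixed and with updated points. Section 3 treats the parametric models and the resulting test. The proofs are collected in the appendix.

## 2 Determining a tail dependence function

### 2.1 Setup

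Let $X_1,\dots,X_n$ be a random sample in $\mathbb R^d$, $d\ge2$, with continuous margins $F_1,\dots,F_d$. We assume that the limit
$$
\ell(x)=\lim_{t\downarrow0}\ell_t(x),\qquad \ell_t(x)=t^{-1}\,\mathbb P[1-F_j(X_{1j})\le tx_j\text{ for some }j],
$$
exists for $x\in[0,\infty)^d$. The possible limits form a convex set $\mathcal L_d$. Its members are the functions
$$
\ell(x)=\mathbb E\max_j x_jW_j=\Lambda(A(x)),\qquad A(x)=\{u:u_j\le x_j\text{ for some }j\},\tag{2.1}
$$
where $W_j\ge0$ and $\mathbb EW_j=1$; see de Haan and Ferreira (2006, Chapter 6). The exponent measure $\Lambda$ lives on $(0,\infty]^d\setminus\{(\infty,\dots,\infty)\}$. It is the image of $\mathrm dt\otimes\mathbb P$ under $(t,W)\mapsto(t/W_j)_j$. This gives the following product property.

> **(P)** On $\{u_j<\infty\}$, the coordinate $u_j$ is distributed according to Lebesgue measure and is independent of $(u_j/u_i)_{i\ne j}$. The latter has the law of $(W_i/W_j)_{i\neq j}$ under $W_j\,\mathrm d\mathbb P$.

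Every $\ell$ is monotone, subadditive and homogeneous, with $\|x\|_\infty\le\ell(x)\le\|x\|_1$. It is *max-linear with $r$ factors* if $\ell(x)=\sum_{t=1}^r\max_jb_{jt}x_j$. We write $e_J$ for the indicator vector of $J\subset[d]=\{1,\dots,d\}$, with $e_j=e_{\{j\}}$ and $\mathbf 1=e_{[d]}$. The values $\ell(e_J)$ are the extremal coefficients.

The *order* of a point is its number of non-zero coordinates. Two functions have the same *margins of order $m$* if they agree at all points of order at most $m$. Their exponent measures then have the same projections on any $m$ coordinates, away from the point at infinity. We write
$$
\ell'\sim_K\ell\quad\text{if}\quad K^{-1}\ell(x)\le\ell'(x)\le K\ell(x)\ \text{ for all }x\in[0,\infty)^d .
$$

A *design* is a finite set $\mathcal C\subset[0,1]^d$. It is *$K$-determining* if any $\ell,\ell'\in\mathcal L_d$ that agree on $\mathcal C$ satisfy $\ell'\sim_K\ell$. Let $q(d,K)$ be the smallest size of such a design.

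A *linear statistic* is a map $\mathcal L_d\to\mathbb R$ that respects convex combinations. Values of $\ell$, weighted integrals of $\ell$ and moments of the spectral measure are examples. The letter $C$ denotes absolute constants, which may change from one occurrence to the next.

### 2.2 Fixed points

**Theorem 2.1 (Number of points).** *There is an absolute constant $C_0$ such that, for $2\le K\le\sqrt d/C_0$,*
$$
\frac1{C_0}\,\frac{\sqrt d}{K}\log K\ \le\ \log q(d,K)\ \le\ C_0\,\frac{\sqrt d}{K}\log K .\tag{2.2}
$$
*Moreover, let any $q$ linear statistics be given, with $\log q$ at most the left-hand side of (2.2). Then there are max-linear $\ell,\ell'\in\mathcal L_d$ on which all $q$ statistics agree, and a set $J$ with $\ell(e_J)>K\ell'(e_J)$.*

The design in the upper bound is drawn at random. The marginal constraints make events that affect many variables rare, so these events can be discarded. On the others, a Chebyshev polynomial in the number of exceedances replaces the indicator of a union. Each design point is the maximum of two random vectors, one for each of these tasks. The lower bound adapts the pattern matrix method of Sherstov (2011), with blocks whose size is dictated by the same constraints.

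**Remark 2.2.** If $d\ge2m^2$, there are $\ell,\ell'\in\mathcal L_d$ with the same margins of order $m$ and with $\ell(\mathbf 1)\ge(d/m^2-1)\,\ell'(\mathbf 1)$. This is essentially due to Linial and Nisan (1990). By Theorem 2.1, polynomially many points achieve $K=\sqrt d/C_0$. In the worst case, these points are therefore more informative than all margins of order $o(d^{1/4})$ together.

### 2.3 Continuous updating of the points

A continuous updating estimator lets the weight matrix depend on the candidate model. By Theorem 2.1, no choice of weights can make up for a small fixed design. Letting the design depend on the candidate does help.

**Theorem 2.3 (Updated points).** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$ and $Q=\exp\{C(d/\varepsilon)^{1/3}\log^3(d/\varepsilon)\}$.*

*(i) Every $\ell\in\mathcal L_d$ has a design $\mathcal C(\ell)$ of at most $Q$ points such that any $\ell'\in\mathcal L_d$ with $|\ell'-\ell|\le1/Q$ on $\mathcal C(\ell)$ satisfies $\ell'\sim_{e^\varepsilon}\ell$.*

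*(ii) There is a deterministic sequential procedure that evaluates an unknown $\ell\in\mathcal L_d$ at no more than $Q^5$ points and returns $\bar\ell\in\mathcal L_d$ with $\bar\ell\sim_{e^\varepsilon}\ell$. Each evaluation may have an error of up to $1/(8Q)$.*

The procedure evaluates $\ell$ on the design of the current fit, and revises the fit if it finds a discrepancy. For large $d$, it uses superpolynomially fewer values than any fixed collection of linear statistics with the same guarantee. The exponent $1/3$ comes from a split into frequent and rare coordinates, an idea used by Bottesch, Gavinsky and Klauck (2015) and by Diakonikolas, Kane and Ren (2025). The theorem counts evaluations, not computing time, and we do not know whether $1/3$ is optimal.

**Remark 2.4.** Let $f$ be a coverage function on $[d]$ with all $f(\{j\})>0$. Then $\ell(x)=\int_0^\infty f(\{j:x_j>tf(\{j\})\})\,\mathrm dt$ belongs to $\mathcal L_d$. Every value of $f$ is a value of $\ell$, and every value of $\ell$ can be computed from $d$ values of $f$. Hence, for fixed $\varepsilon$, $\exp(d^{1/3+o(1)})$ value queries approximate $f$ everywhere within a factor $e^\varepsilon$. For comparison, Goemans, Harvey, Iwata and Mirrokni (2009) obtain a factor $O(\sqrt d\log d)$ for monotone submodular functions from polynomially many queries.

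### 2.4 Goodness-of-fit testing

Let $R_{ij}$ be the rank of $X_{ij}$ within the $j$th coordinate. For $1\le k\le n$, the empirical tail dependence function is
$$
\widehat\ell_{n,k}(x)=k^{-1}\,\#\{i:R_{ij}>n+1/2-kx_j\text{ for some }j\}.
$$

**Corollary 2.5.** *There is an absolute constant $C$ such that the following holds for $2\le K\le\sqrt d/C$. Let $\mathcal C$ be a design with $\log|\mathcal C|\le(\sqrt d\log K)/(CK)$. Then there are two max-stable distributions whose tail dependence functions agree on $\mathcal C$ and satisfy $\ell(e_J)>K\ell'(e_J)$ for some $J$, and under which*
$$
\bigl(\sqrt k\,\{\widehat\ell_{n,k}(c)-\ell(c)\}\bigr)_{c\in\mathcal C}
$$
*has the same centred normal limit whenever $k\to\infty$ and $k=o(n^{2/3})$.*

The limit theory of Einmahl, Kiriliouk and Segers (2018) uses the data only through this vector. If $\ell$ lies in a model satisfying their assumptions, then the asymptotic power of their tests against $\ell'$ equals the level, whatever the weights.

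## 3 Parametric models

In this section, $\ell$ belongs to a given model, while its competitor $\ell'$ is an arbitrary member of $\mathcal L_d$.

### 3.1 Logistic model

Let $\ell(x)=(\sum_jx_j^{1/\theta})^\theta$ with $0<\theta<1$. The required order depends neither on $d$ nor on $\theta$.

**Proposition 3.1.** *If $\ell'$ has the same margins of order $2r+1$ as $\ell$, then $|\ell'(x)-\ell(x)|\le Ce^{-r/12}\ell(x)$ for all $x$.*

After a conditioning step, the proof is the Bonferroni argument for limited independence of Even, Goldreich, Luby, Nisan and Veličković (1998).

### 3.2 Brown–Resnick process

A Brown–Resnick process (Kabluchko, Schlather and de Haan, 2009) observed at $d$ sites has a Hüsler–Reiss tail dependence function. This is (2.1) with $W_j=\exp\{G_j-\operatorname{Var}(G_j)/2\}$, where $G$ is a centred Gaussian vector. We impose no condition on the variogram matrix $\Gamma_{ij}=\operatorname{Var}(G_i-G_j)$.

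Pairs identify $\Gamma$ within the model. They cannot validate the model, and neither can tuples of any fixed size.

**Proposition 3.2.** *For every $m\geq1$ there is $a_m>0$ with the following property. For all $d>m$, there are a Hüsler–Reiss function $\ell$ and an $\ell'\in\mathcal L_d$ with the same margins of order $m$ such that $\ell(\mathbf 1)\ge d^{a_m}\ell'(\mathbf 1)$.*

A slowly growing order is enough.

**Theorem 3.3 (Brown–Resnick margins).** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$ and*
$$
m=\lceil C\varepsilon^{-2}\log^3(d/\varepsilon)\rceil,\qquad \tau=(\varepsilon/d)^m .\tag{3.1}
$$
*Let $\ell$ be any Hüsler–Reiss function and let $\ell'\in\mathcal L_d$. If $|\ell'(c)-\ell(c)|\le\tau$ for all $c\in[0,1]^d$ of order at most $m$, then $\ell'\sim_{e^\varepsilon}\ell$.*

The proof turns a mean-square approximation under the model into bounds that hold under every competitor. This device is due to Bazzi (2009) and Razborov (2009), who used it for Boolean formulas. In the related problem of bounding the indicator of a Gaussian polytope by polynomials, the degree obtained by Klivans, Stavropoulos and Vasilyan (2026) is polynomial in the number of faces, which here is $d$. We also need a relative error, under an infinite measure and uniformly over unbounded variograms. The exponents in (3.1) are not claimed to be sharp.

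### 3.3 Max-linear models

Here the determination is exact. The counting argument is the one behind the neighbourliness of marginal polytopes (Kahle, 2010).

**Proposition 3.4.** *If $\ell$ is max-linear with $r$ factors and $\ell'$ has the same margins of order $\lfloor\log_2r\rfloor+2$, then $\ell'=\ell$.*

### 3.4 Goodness-of-fit test

Let $\{\ell(\cdot\,;\theta)\}$ be any family of Hüsler–Reiss functions, and take $m$ and $\tau$ from (3.1). Let $\mathcal C_*$ consist of the points of order at most $m$ in $\{0,1/L,\dots,1\}^d$, where $L=\lceil4m/\tau\rceil$. Then $q=|\mathcal C_*|\le\exp\{C\varepsilon^{-4}\log^7(d/\varepsilon)\}$. Put
$$
f_{n,k}(\theta)=\sum_{c\in\mathcal C_*}\{\widehat\ell_{n,k}(c)-\ell(c;\theta)\}^2,\qquad 
\beta=\max_{c\in\mathcal C_*}|\ell_{k/n}(c)-\ell(c)| ,
$$
where $\ell$ is now the true function, which need not belong to the family.

**Corollary 3.5.** *With probability at least $1-16q\tau^{-2}(3m/\sqrt k+\beta)^2$, both of the following hold.*

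*(i) If $\ell=\ell(\cdot\,;\theta_0)$, then $f_{n,k}(\theta_0)\le\tau^2/16$.*

*(ii) Every $\theta$ with $f_{n,k}(\theta)\le\tau^2/16$ satisfies $\ell(\cdot\,;\theta)\sim_{e^\varepsilon}\ell$.*

For fixed $\varepsilon$, the probability tends to one if $\log^7d=o(\log k)$ and $\beta=O(k^{-a})$ for some $a>0$. A small least squares distance then certifies the fitted function everywhere. We have not optimized constants, and the result concerns orders of growth rather than tuning at moderate $d$.

## A Proofs

For $0<\varepsilon\le1$, define
$$
\mathcal T=\{e^{-i\varepsilon/10}:i=0,\dots,\lceil10\varepsilon^{-1}\log(10d/\varepsilon)\rceil\},\qquad\mathcal G=(\mathcal T\cup\{0\})^d .
$$
If $\|x\|_\infty=1$ and $x^-$ is $x$ rounded down to $\mathcal G$, then $\|x^-\|_\infty=1$ and
$$
\ell(x^-)\le\ell(x)\le e^{\varepsilon/10}\ell(x^-)+\varepsilon/10\le e^{\varepsilon/5}\ell(x^-).\tag{A.1}
$$
Since $A(c)\cup A(c')=A(c\vee c')$, inclusion–exclusion gives
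$$
\prod_{i=1}^a1_{A(c_i)}=\sum_{\emptyset\ne T\subset[a]}(-1)^{|T|+1}\,1_{A(\bigvee_{i\in T}c_i)} .\tag{A.2}
$$
The exponent measure of $\ell'$ is denoted by $\Lambda'$. The *size* of a polynomial is the sum of the absolute values of its coefficients; it is submultiplicative.

We start with three lemmas. The first two are classical (Linial and Nisan, 1990; Nisan and Szegedy, 1994).

**Lemma A.1.** *For real $s\ge1$ and integer $m\ge1$, there is a polynomial $p(t)=\sum_{a=1}^mp_a(t/s)^a$ with $\sum_a|p_a|\le9^m$ and $\tanh^2\{m/(2\sqrt s)\}\le p\le1$ on $[1,4s]$.*

*Proof.* Let $y(t)=(4s+1-2t)/(4s-1)$, which maps $[1,4s]$ onto $[-1,1]$. With $T_m$ the Chebyshev polynomial, put
$$
p(t)=\frac{T_m(y(0))-T_m(y(t))}{T_m(y(0))+1}.
$$
Write $y(0)=\cosh\vartheta$. Then $\tanh^2(\vartheta/2)=1/(4s)$, so $\vartheta\ge s^{-1/2}$, and $\tanh^2(m\vartheta/2)\le p\le1$ on $[1,4s]$. Finally, $T_m$ has size at most $3^m$, and $y$ has size at most $3$ in the variable $t/s$. ∎

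**Lemma A.2.** *Let $b\ge1$ and $N\ge(b+1)m^2$. There are exchangeable laws $P_0,P_1$ on $\{-1,1\}^N$ with the same $m$-variate margins, such that the event that some coordinate equals $1$ has probability at most $1/b$ under $P_0$ and probability one under $P_1$.*

*Proof.* It suffices to match the first $m$ moments of the number of ones. Suppose this is impossible. Separating the two compact convex sets of moment vectors gives a polynomial $p$ of degree at most $m$, with $p(0)=0$, whose mean under every law on $\{1,\dots,N\}$ exceeds its mean under every law on $\{0,\dots,N\}$ with mass at least $1-1/b$ at zero. Thus $p>0$ on $\{1,\dots,N\}$. After scaling its maximum there to one, we also have $p(1)>1/b$.

Hence $M=\max_{[0,N]}|p'|>1/b$, and $-M/2\le p\le1+M/2$ on $[0,N]$. Markov's inequality for polynomials gives $M\le m^2(1+M)/N$. So $N<(b+1)m^2$, a contradiction. ∎

**Lemma A.3.** *Let $\|x\|_\infty=1$, $0<\varepsilon\le1$, $0\le\eta\le\varepsilon/4$ and $\delta=\varepsilon/(20\sqrt d)$. Put $N(u)=\#\{j:u_j\le e^{-\eta}x_j\}$. Let $h$ and $R$ be bounded functions vanishing outside $A(x)$, with $0\le h\le1$ and*
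$$
\int N(1-h)\,\mathrm d\Lambda\le\delta^2,\qquad\int(R-h)^2\,\mathrm d\Lambda\le\delta^2 .
$$
*Suppose that, for each of $R$, $R^2$ and $N(1-R)^2$, the integrals under $\Lambda$ and $\Lambda'$ differ by at most $\delta^2$. Then $e^{-\varepsilon}\le\ell'(x)/\ell(x)\le e^\varepsilon$.*

*Proof.* Let $A=A(x)$ and $B=A(e^{-\eta}x)=\{N\ge1\}$. By homogeneity, $\Lambda(A\setminus B)\le\eta\ell(x)$. Hence $\int(1_A-R)^2\,\mathrm d\Lambda\le2\eta\ell(x)+4\delta^2$. We have $2R-R^2=1_A-(1_A-R)^2\le1_A$ and $\ell(x)\ge1$, so
$$
\ell'(x)\ge\int(2R-R^2)\,\mathrm d\Lambda-3\delta^2\ge(1-2\eta-7\delta^2)\,\ell(x)\ge e^{-\varepsilon}\ell(x).
$$

For the other direction, note that $1_B\le|R|+\sqrt N\,|1-R|$. In $L^2(\Lambda')$, the first term has norm at most $\ell(x)^{1/2}+2\delta$. The second has squared norm at most $(2d+3)\delta^2\le4d\delta^2$. Therefore
$$
\{e^{-\eta}\ell'(x)\}^{1/2}\le\ell(x)^{1/2}+4\sqrt d\,\delta\le(1+\varepsilon/5)\,\ell(x)^{1/2},
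$$
which gives $\ell'(x)\le e^\varepsilon\ell(x)$. ∎

**Proof of Theorem 2.1, upper bound.** Use $\mathcal T$ and $\mathcal G$ with $\varepsilon=1$. By (A.1) and symmetry, it suffices to find a design on which agreement implies $\ell'(x)\le0.8K\ell(x)$ for all $x\in\mathcal G$ with $\|x\|_\infty=1$. Put
$$
s=40d/K,\qquad m=\lceil\sqrt{80s/K}\,\rceil,\qquad M=\lceil C_1(m+\log d)\rceil,\qquad\delta=1/(400d),
$$
where $C_1$ is a large absolute constant. Let $p$ be as in Lemma A.1. Its lower bound $\kappa$ on $[1,4s]$ satisfies $1/\kappa\le1+4s/m^2\le1+K/20$.

*Step 1: discarding large events.* Let $v_j$ be $u_j$ rounded up to $\mathcal T$, with $v_j=\infty$ if $u_j>1$. Put
$$
Z(u)=\sum_jv_j^{-1/2},\qquad N_x(u)=\#\{j:u_j\le x_j\}\le Z(u).
$$
For every exponent measure, $\int Z\,\mathrm d\Lambda\le2d$. Hence $\Lambda(Z>s)\le K/20$.

Define the cut-off function
$$
w(z)=\mathbb P[\operatorname{Bin}(M,e^{-z})\ge M/4]=\sum_{b=0}^Mw_be^{-bz},\qquad\sum_b|w_b|\le3^M .
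$$
For $z\le1$, Hoeffding's inequality gives $w(z)\ge1-e^{-M/40}\ge1-\delta$. For $z\ge4$, we have $w(z)\le2^Me^{-Mz/4}\le e^{-Mz/14}$, and so $(9z)^mw(z)\le\delta$. It follows that $F_x=p(N_x)\,w(Z/s)$ satisfies
$$
\kappa\,1_{A(x)}1\{Z\le s\}-\delta\le F_x\le1_{A(x)}+\delta .\tag{A.3}
$$

*Step 2: limiting the levels.* Expand
$$
N_x^a=\sum_{\mathbf j\in[d]^a}\prod_{i=1}^a1\{u_{j_i}\le x_{j_i}\}.
$$
Call $\mathbf j$ *admissible* if $\prod_ix_{j_i}\ge e^{-2M}$. An inadmissible term is at most $e^{-M}\prod_iv_{j_i}^{-1/2}$, so these terms sum to at most $e^{-M}Z^a$. With $z=Z/s$, deleting them changes $F_x$ by at most
$$
e^{-M}9^m\max(1,z)^mw(z)\le e^{-M}36^m\le\delta .
$$

*Step 3: sampling.* For each pair $(a,b)$, let $\mathbf j$ be uniform on $[d]^a$. Independently, let $\zeta\in\mathcal G$ have independent coordinates with $\mathbb P[\zeta_j<t]=\exp(-bt^{-1/2}/s)$ for $t\in\mathcal T$. Then $\mathbb P[u\notin A(\zeta)]=e^{-bZ/s}$. The truncated version of $F_x$ therefore equals $\sum_{a,b}p_aw_b(d/s)^a\,\mathbb E_{a,b}I_x$, where
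$$
I_x=1\{\mathbf j\text{ admissible}\}\,1\{u\notin A(\zeta)\}\prod_{i=1}^a1\{u_{j_i}\le x_{j_i}\}.
$$
The absolute values of the coefficients sum to at most $B=(9K)^m3^M$.

The variable $I_x$ depends on $(x,u)$ only through $(x,v)$, which takes at most $|\mathcal G|^2$ values. Let $\nu=\lceil2B^2\delta^{-2}\log|\mathcal G|\rceil$. By Hoeffding's inequality and a union bound, for each $(a,b)$ there are $\nu$ realizations of $(\mathbf j,\zeta)$ over which the average of $I_x$ is within $\delta/B$ of $\mathbb E_{a,b}I_x$, for all $(x,u)$. Replacing expectations by these averages gives a function $\widehat F_x$. It vanishes outside $A(\mathbf 1)$ and satisfies (A.3) with $3\delta$ in place of $\delta$.

*Step 4: the design.* If $I_x$ is not identically zero, then
$$
I_x=\sum_{T\subset[a]}(-1)^{|T|+1}1_{A(c_T)},\qquad c_T=\zeta\vee\bigvee_{i\in T}x_{j_i}e_{j_i}.
$$
Let $\mathcal C$ contain all these points, for all the chosen realizations and all $x$. For admissible $\mathbf j$, the numbers $-10\log x_{j_i}$ are non-negative integers with sum at most $20M$. There are at most $2^{20M+m}$ such sequences. Hence $|\mathcal C|\le m(M+1)\,\nu\,2^{20M+2m}$, and
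$$
\log|\mathcal C|\le C(m\log K+\log d)\le C\,\frac{\sqrt d}K\log K .
$$
The last inequality uses $\log d=2\log K+2\log(\sqrt d/K)$.

If $\ell=\ell'$ on $\mathcal C$, then $\widehat F_x$ has the same integral under $\Lambda$ and $\Lambda'$. Both measures give $A(\mathbf 1)$ mass at most $d$. Hence $\kappa\{\ell'(x)-K/20\}\le\ell(x)+6d\delta$. Since $\ell(x)\ge1$ and $K\ge2$,
$$
\ell'(x)\le\{1.015\,(1+K/20)+K/20\}\,\ell(x)\le0.8K\ell(x).\qquad∎
$$

**Proof of Theorem 2.1, lower bound.** Put $b=\lfloor4K\rfloor+1$, $m=\lfloor\sqrt d/(2b)\rfloor$ and $N=(b+1)m^2$, so that $2bN\le d$. If $C_0\ge54$, then $m-2\ge\sqrt d/(18K)$. It therefore suffices to treat $q\le b^{m-2}$ statistics.

*Step 1: the factors.* Take $N$ disjoint blocks of $2b$ variables, and split each block into $b$ pairs. Let $\Omega$ be the collection of sets $S$ consisting of one variable from each block. Give $\Omega$ the uniform law, with inner product $\langle\cdot,\cdot\rangle$.

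The convex set $\mathcal L_d$ lies in the hyperplane $\ell(e_1)=1$. So each statistic extends to a linear functional on the space of all functions of $x$. Applying it to $x\mapsto\max_{j\in S}x_j$ gives a function of $S$. Let $V$ be the span of these $q$ functions and of the indicators $1\{j\in S\}$, and let $\Pi$ be the orthogonal projection on $V$.

*Step 2: a random set $J$.* For the $r$th pair of block $i$, let $\varphi_{ir}(S)$ be $\sqrt b$ if $S$ contains its first member, $-\sqrt b$ if $S$ contains its second member, and $0$ otherwise. The products $\prod_{i\in T}\varphi_{ir_i}$, for $T\subset[N]$ and $(r_i)\in[b]^T$, are orthonormal.

Let $J$ contain one member of each pair, chosen by independent fair signs $\sigma_{ir}$. Then
$$
\chi_i=b^{-1/2}\sum_r\sigma_{ir}\varphi_{ir}
$$
equals $1$ if $S$ meets $J$ in block $i$, and $-1$ otherwise. For each $J$, the vector $\chi(S)$ is uniform on $\{-1,1\}^N$.

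With $P_0,P_1$ from Lemma A.2, define probability densities $f_0=2^NP_0(\{\chi\})$ and $f_1=2^NP_1(\{\chi\})$ on $\Omega$. Since the $m$-variate margins agree,
$$
f:=f_1-f_0=\sum_{|T|>m}a_T\prod_{i\in T}\chi_i ,
$$
where $|a_T|\le2$ and $a_T$ does not depend on $J$. The products $\prod_{i\in T}\sigma_{ir_i}$ are orthonormal as well. By Bessel's inequality, every $\phi$ satisfies
$$
\mathbb E_J\langle f,\phi\rangle^2=\sum_{|T|>m}a_T^2\,b^{-|T|}\sum_{(r_i)}\Bigl\langle\prod_{i\in T}\varphi_{ir_i},\phi\Bigr\rangle^2\le4b^{-m-1}\|\phi\|_2^2 .
$$
The function $f$ is orthogonal to each $1\{j\in S\}$. Hence $\mathbb E_J\|\Pi f\|_2^2\le4qb^{-m-1}\le b^{-2}$. Fix $J$ such that $\|\Pi f\|_1\le\|\Pi f\|_2\le1/b$.

*Step 3: the two models.* Let $g=f_1+(\Pi f)^-$ and $g'=f_0+(\Pi f)^+$. Both are non-negative, and $g-g'=f-\Pi f$ is orthogonal to $V$. Given $\chi$, the element of $S$ in each block is uniform over $b$ variables. Thus
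$$
\pi_j:=\langle g,1\{j\in S\}\rangle=\langle g',1\{j\in S\}\rangle\le2/b .
$$
Define
$$
\ell(x)=\frac b2\Bigl\langle g,\max_{j\in S}x_j\Bigr\rangle+\max_j\,(1-b\pi_j/2)\,x_j ,
$$
and define $\ell'$ in the same way from $g'$. These are max-linear members of $\mathcal L_d$, and all $q$ statistics agree on them. The event $S\cap J\ne\emptyset$ has probability one under $f_1$ and at most $1/b$ under $f_0$. So $\ell(e_J)\ge b/2>2K$, while $\ell'(e_J)\le(b/2)(2/b)+1=2$. ∎

**Proof of Remark 2.2.** Apply Lemma A.2 with $N=d$ and $b=d/m^2-1$. In (2.1), take $W_j=1\{\chi_j=1\}/\mathbb P[\chi_j=1]$, with $\chi\sim P_1$ for $\ell$ and $\chi\sim P_0$ for $\ell'$. ∎

**Proof of Theorem 2.3.** (i) Put $D=d|\mathcal T|\le C(d/\varepsilon)\log(d/\varepsilon)$ and $\rho=\varepsilon^2/(3200d^4)$. Let $\mu$ be $\Lambda/d$ restricted to $A(\mathbf 1)$; its mass is at most one. Write $f_x=1_{A(x)}$ for $x\in\mathcal G$.

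*Step 1: a small subspace.* We show that all $f_x$ lie within $\rho$, in $L^2(\mu)$, of a subspace whose dimension $\nu$ satisfies $\log\nu\le CD^{1/3}\log D\,\log(1/\rho)$.

Let $S(u)=\{(j,t)\in[d]\times\mathcal T:u_j\le t\}$ and $J_x=\{(j,x_j):x_j>0\}$. Then $f_x=1\{S\cap J_x\ne\emptyset\}$. Take $p$ from Lemma A.1 with $s=D^{2/3}$ and $m=\lceil D^{1/3}\log(8/\rho)\rceil$. Then $p(0)=0$ and $|p-1|\le\rho/2$ on $[1,4s]$.

Start from $E=A(\mathbf 1)$ and repeat the following while $\mu(E)>0$. Let $H$ be the set of pairs $a\in[d]\times\mathcal T$ with $\mu(a\in S\mid E)\ge D^{-1/3}$.

- If $J_x$ contains some $a\in H$, remove $F=E\cap\{a\in S\}$ from $E$. On $F$ we have $f_x=1$.
- Otherwise, remove $F=E\cap\{|S\setminus H|\le2s\}$. The conditional mean of $|S\setminus H|$ is at most $s$, so $\mu(F)\ge\mu(E)/2$. On $F$ we have $|S\cap J_x|\le2s$, and hence $|f_x-p(|S\cap J_x|)|\le\rho/2$.

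Each step removes at least a fraction $D^{-1/3}$ of the remaining mass. After $I=\lceil2D^{1/3}\log(2/\rho)\rceil$ steps, at most $\rho^2/4$ is left.

Each step has at most $D+1$ possible outcomes. So at most $(D+1)^{I+1}$ sets $F$ occur as $x$ varies. Multiply their indicators by the monomials of degree at most $m$ in the $D$ variables $1\{a\in S\}$. These products span a subspace as required, with $\nu\le(D+1)^{I+m+1}$.

*Step 2: a basis of points.* We use a determinant argument in the manner of DeVore, Petrova and Wojtaszczyk (2013). Let $\Delta_i$ be the largest Gram determinant of $i$ functions $f_x$, with $\Delta_0=1$. The Gram matrix of $2\nu$ such functions has trace at most $2\nu$. By Step 1, its $\nu$ smallest eigenvalues sum to at most $2\nu\rho^2$. The arithmetic–geometric mean inequality gives $\Delta_{2\nu}\le(2\rho)^{2\nu}$.

There is thus a first $i<2\nu$ with $\Delta_{i+1}\le2\rho\Delta_i$, and $\Delta_i>0$. Let the set $\mathcal C_0\subset\mathcal G$ attain $\Delta_i$. Every $f_x$ is within $\sqrt{2\rho}$ of its projection $\tilde f_x$ on the span of $\{f_c:c\in\mathcal C_0\}$. Replacing $f_c$ by $f_x$ multiplies the Gram determinant by at least the square of the coefficient of $f_c$ in $\tilde f_x$. By maximality, all these coefficients lie in $[-1,1]$.

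*Step 3: the design.* Let $\mathcal C(\ell)\subset\mathcal G$ consist of the maxima of at most five points from $\mathcal C_0\cup\{te_j:t\in\mathcal T,\ j\in[d]\}$. Fix $x\in\mathcal G$ with $\|x\|_\infty=1$, and let $x^{(j)}=(x_1,\dots,x_{j-1},0,\dots,0)$. Put
$$
h=1_{A(x)}=\sum_j1\{u_j\le x_j\}\,(1-f_{x^{(j)}}),\qquad R=\sum_j1\{u_j\le x_j\}\,(1-\tilde f_{x^{(j)}}).
$$
Then $\|R-h\|_{L^2(\Lambda)}\le d\sqrt{2\rho d}=\varepsilon/(40\sqrt d)$.

We apply Lemma A.3 with $\eta=0$ and with $\varepsilon/2$ in place of $\varepsilon$. By (A.2), its three test functions are linear combinations of $1_{A(c)}$, $c\in\mathcal C(\ell)$, with absolute coefficients summing to at most $Cd^3\nu^2$. If the constant in $Q$ is large enough, then the tolerance $1/Q$ meets the hypothesis of the lemma, and $|\mathcal C(\ell)|\le(2\nu+D)^5\le Q$. The lemma and (A.1) give (i).

(ii) Put $\tau=1/Q$. For every $\ell$, the vector $(\ell(x)/d)_{x\in\mathcal G}$ is a convex combination of the zero–one vectors $(f_x(u))_{x\in\mathcal G}$, of which there are at most $|\mathcal G|$. By Hoeffding's inequality, it is uniformly within $\tau/(16d)$ of an average of $\lceil Cd^2\tau^{-2}\log|\mathcal G|\rceil$ of them. Note that $\log|\mathcal G|\le D$. Hence there is a finite set $\mathcal N\subset\mathcal L_d$, with $\log|\mathcal N|\le Cd^2D^2\tau^{-2}$, such that every $\ell$ is within $\tau/8$ on $\mathcal G$ of some member.

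In each round, let $\bar\ell$ be the average of the members of $\mathcal N$ not yet discarded. Obtain the approximate values $y(c)$ of $\ell(c)$ for $c\in\mathcal C(\bar\ell)$. If $|y-\bar\ell|\le\tau/2$ at all these points, return $\bar\ell$, which is correct by (i). Otherwise, choose $c$ with $|y(c)-\bar\ell(c)|>\tau/2$, and discard the members whose value at $c$ is more than $\tau/4$ from $y(c)$.

The member close to $\ell$ is never discarded. All values lie in $[0,d]$, so each unsuccessful round discards at least a fraction $\tau/(8d)$ of the remaining members. The number of rounds is at most $1+8d\tau^{-1}\log|\mathcal N|\le Q^4$. ∎

**Proof of Corollary 2.5.** We use Theorem 4.6 of Einmahl, Krajina and Segers (2012). Suppose that $\ell_t-\ell=O(t)$ uniformly on the unit simplex, that $k\to\infty$ with $k=o(n^{2/3})$, and that each partial derivative $\dot\ell_j$ is continuous on $\{x_j>0\}$. Then $\sqrt k(\widehat\ell_{n,k}-\ell)$ converges weakly on $[0,1]^d$ to
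$$
\mathbb W(x)-\sum_{j:x_j>0}\dot\ell_j(x)\,\mathbb W(x_je_j),
$$
where $\mathbb W$ is a centred Gaussian process with covariance $\ell(x)+\ell(y)-\ell(x\vee y)$. The first condition holds for every max-stable law.

For $\ell\in\mathcal L_d$, let $\tilde\ell(x)=\mathbb E\,\ell(x_1\xi_1,\dots,x_d\xi_d)$, with $\xi_j$ independent and uniform on $[0,2]$. Then $\tilde\ell\in\mathcal L_d$ and $\ell\le\tilde\ell\le2\ell$. Positive ties among the $x_jW_j\xi_j$ have probability zero, so $\tilde\ell$ has the required derivatives.

The values of $\tilde\ell$ on $\mathcal C$ and the limiting covariance matrix are determined by at most $2(d+1)^2|\mathcal C|^2$ values and partial derivatives of $\tilde\ell$. All of these are linear statistics of $\ell$. For $C$ large, their number is small enough for Theorem 2.1 to apply with $2K$ in place of $K$. Smoothing the two resulting functions gives the required pair. ∎

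**Proof of Proposition 3.1.** We may assume $r\geq1$ and $d>2r+1$. Put $t_j=u_j^{1/\theta}$ and $y_j=x_j^{1/\theta}$. Under $\Lambda$, the $t_j$ are independent exponential variables with rate $V$, mixed over a measure proportional to $v^{-1-\theta}\mathrm dv$. The bivariate margins force all coordinates to be finite under $\Lambda'$ as well.

Disintegrate both measures over their common projection on $U=\{1,\dots,r+1\}$. For almost every $t_U$, the conditional laws $P,P'$ of the other coordinates have the same $r$-variate margins. Under $\Lambda$, the conditional law of $V$ is gamma with shape $\kappa=r+1-\theta>r$.

Let $E=\bigcup_{j\notin U}\{t_j\le y_j\}$ and $z=\mathbb E[V\mid t_U]\sum_{j\notin U}y_j$. Then
$$
P(E)=1-(1+z/\kappa)^{-\kappa}\ge z/(1+z).
$$
Both $P(E)$ and $P'(E)$ lie between the same Bonferroni sums of orders $r-1$ and $r$. Since $\mathbb E[V^r\mid t_U]\le(2\,\mathbb E[V\mid t_U])^r$,
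$$
|P'(E)-P(E)|\le(2z)^r/r!\le(2ez/r)^r .
$$

Put $z_0=r/(4e)$. If $z\le z_0$, the bound is at most $2^{-r}z/z_0\le12\cdot2^{-r}P(E)$. If $z>z_0$, shrink $y$ until $z=z_0$. This shows that both original probabilities are at least $1-\{1+1/(4e)\}^{-r}-2^{-r}$, and that $P(E)\ge1/12$. In both cases $|P'(E)-P(E)|\le Ce^{-r/12}P(E)$. Integrate this over $\{t_j>y_j\text{ for all }j\in U\}$. The complementary set contributes equally to $\ell(x)$ and $\ell'(x)$. ∎

**Proof of Proposition 3.2.** Let $W_1,\dots,W_{m+1}$ be independent lognormal variables with mean one and a common continuous distribution function $F$. Let $W'$ have density $1+\prod_j\operatorname{sign}\{1/2-F(w_j)\}$ with respect to the law of $W$. The two vectors have the same $m$-variate margins. Moreover,
$$
\mathbb P[\max_jW'_j\le w]=F(w)^{m+1}+\min\{F(w),1-F(w)\}^{m+1},
$$
so $\rho=\mathbb E\max_jW_j/\mathbb E\max_jW_j'>1$.

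Take $t=\lfloor\log d/\log(m+1)\rfloor$ independent copies of $W$, and form the $(m+1)^t$ products $\prod_{i=1}^tW^{(i)}_{j_i}$. Repeat a coordinate to reach dimension $d$. This defines a Hüsler–Reiss function $\ell$. The same construction with $W'$ defines $\ell'$. Any $m$ products involve at most $m$ coordinates of each copy, so the margins of order $m$ agree. Finally, $\ell(\mathbf 1)/\ell'(\mathbf 1)=\rho^t$. ∎

**Proof of Theorem 3.3.** By homogeneity and continuity, we may fix $x\in(0,1]^d$ with $\|x\|_\infty=1$. We apply Lemma A.3 with $\eta=\varepsilon/4$. Put $\lambda=\log(d/\varepsilon)$ and $s=\eta/\{2\log(2d^2/\delta^2)\}$, so that $2\le1/s\le C\lambda/\varepsilon$.

Let $Y_j=\log(x_j/u_j)$. Let $\xi=s(G'+Z')$, where $G'$ is a copy of $G$ and $Z'$ is an independent standard normal vector. Define
$$
g_j(u)=\mathbb P_\xi[\,Y_j+\xi_j>Y_i+\xi_i\text{ for all }i\ne j\,],\qquad h=\sum_j1\{Y_j\ge0\}\,g_j .
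$$
Since $\sum_jg_j=1$, we have $0\le h\le1_{A(x)}$.

Fix $j$, and put $D_i=\log(u_j/u_i)$ and $\zeta_i=\xi_i-\xi_j$. By (P), under $\Lambda$ the vector $D$ is independent of $u_j$ and Gaussian. Its means are $-\Gamma_{ij}/2$, and its covariance matrix is that of $(G_i-G_j)_i$. For $\Delta_i=Y_i-Y_j=\log(x_i/x_j)+D_i$, it follows that
$$
x_j\,\mathbb E\exp(\Delta_i/2+a\zeta_i)=\sqrt{x_ix_j}\,\exp\{-\Gamma_{ij}/8+a^2s^2(\Gamma_{ij}+2)/2\}.\tag{A.4}
$$

*Step 1: the condition on $h$.* On $\{Y_j\ge\eta\}$, we have
$$
1-h=\sum_i1\{Y_i<0\}\,g_i\le\sum_{i\ne j}\mathbb P_\xi[\Delta_i\le-\eta,\ \Delta_i+\zeta_i\ge0].
$$
With $a=1/(2s)$, the indicator of the last event is at most $\exp\{a(\Delta_i+\zeta_i)-(a-1/2)(\Delta_i+\eta)\}$. For this $a$, the terms in $\Gamma_{ij}$ cancel in (A.4). Summing over $i$ and $j$ gives
$$
\int N(1-h)\,\mathrm d\Lambda\le d^2e^{1/4}e^{-(a-1/2)\eta}\le2d^2e^{-\eta/(2s)}=\delta^2 .
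$$

In the next three steps we modify $g_j$. Each step has an error of at most $\delta_1=\delta/(3d)$ in $L^2(\Lambda)$ on the set $\{Y_j\ge0\}$, whose mass is $x_j\le1$.

*Step 2: removing distant sites.* Let $U=\{i\ne j:\Gamma_{ij}\le H_0\}$ and
$$
\gamma(v)=\mathbb P[\,v_i+\zeta_i<\log(x_j/x_i)\text{ for all }i\in U\,],\qquad v\in\mathbb R^U .
$$
Then $0\le\gamma(D_U)-g_j\le1$. By (A.4) with $a=1/2$, the integral of this difference is at most
$$
\sum_{i\notin U\cup\{j\}}x_j\,\mathbb P[\Delta_i+\zeta_i\ge0]\le2de^{-H_0/16}.
$$
This is at most $\delta_1^2$ for some $H_0\le C\lambda$. If $U$ is empty, take $p_j=1$ and go to Step 5.

*Step 3: a polynomial.* Write $D_U\sim\mathcal N(b,\Sigma)$ and $\Sigma_*=\Sigma+s^2I/2$. The covariance matrix of $\zeta_U$ dominates $s^2(\Sigma+I)$, and hence $s^2\Sigma_*+s^2I/2$. So, with $Z$ standard normal, there is a function $0\le\gamma_2\le1$ such that
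$$
\gamma(v)=\mathbb E\,\gamma_1(v+sZ/\sqrt2),\qquad\gamma_1(v)=\mathbb E\,\gamma_2(v+s\Sigma_*^{1/2}Z).
$$

Put $\rho=(1+s^2)^{-1/2}$ and $\phi(y)=\gamma_2(b+\Sigma_*^{1/2}y/\rho)$. In the variable $y=\Sigma_*^{-1/2}(v-b)$, we have $\gamma_1=\mathbb E\,\phi(\rho y+\sqrt{1-\rho^2}\,Z)$. This Ornstein–Uhlenbeck operator multiplies the Hermite coefficients of degree $i$ by $\rho^i$.

Let $\tilde p$ be the Hermite expansion of $\gamma_1$ up to degree $\nu=\lceil4s^{-2}\log(1/\delta_1)\rceil\le C\lambda^3/\varepsilon^2$. Its error in $L^2(\mathcal N(b,\Sigma_*))$ is at most $\rho^\nu\le\delta_1$. Put $p_j(v)=\mathbb E\,\tilde p(v+sZ/\sqrt2)$. Jensen's inequality gives
$$
\mathbb E\{p_j(D_U)-\gamma(D_U)\}^2\le\delta_1^2 .
$$

We also need to bound the size of $p_j$. The expansion $\tilde p$ has at most $d^\nu$ terms, with coefficients in $[-1,1]$. A normalized Hermite polynomial of degree $i$ has size at most $2^i$, by the three-term recurrence. The entries of $\Sigma_*^{-1/2}$ are bounded by $\sqrt2/s$ and those of $b$ by $H_0/2$, so each $y_i$ has size at most $e^{C\lambda}$ in $v$. Averaging over $Z$ multiplies the size by at most $(1+\sqrt\nu)^\nu$. Hence $p_j$ has size at most $e^{C\nu\lambda}$.

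*Step 4: truncation.* Let $[y]=\max\{-H,\min(y,H)\}$ and $\tilde D_i=[\log u_j]-[\log u_i]$. Then $|\tilde D_i|\le|D_i|$. Also, $\tilde D_U=D_U$ unless $M=|\log u_j|+\max_{i\in U}|D_i|$ exceeds $H$. Using $(1+M)^{2\nu}\le(8\nu)^{2\nu}e^{(1+M)/4}$, we get
$$
\{p_j(\tilde D_U)-p_j(D_U)\}^2\le e^{C\nu\lambda}(1+M)^{2\nu}\,1\{M>H\}\le e^{C\nu\lambda-H/4}e^{M/2}.
$$
By (P), $\int_{u_j\le1}e^{M/2}\,\mathrm d\Lambda\le4de^{H_0/2}$. The error is thus at most $\delta_1$ for some $1\le H\le C\nu\lambda$.

*Step 5: conclusion.* Let
$$
R=\sum_j1\{u_j\le x_j\}\,p_j(\tilde D_U),
$$
where $U$ and $\tilde D$ depend on $j$. This function is bounded, vanishes outside $A(x)$, and satisfies $\|R-h\|_{L^2(\Lambda)}\le\delta$.

We have $[\log u_i]=H-\int_{-H}^H1\{u_i\le e^t\}\,\mathrm dt$, also when $u_i=\infty$. So each of $R$, $R^2$ and $N(1-R)^2$ is a signed mixture, of total variation at most $e^{C\nu\lambda}$, of products of between $1$ and $2\nu+3$ indicators $1\{u_i\le t\}$ with $t\le e^H$.

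If $m\ge2\nu+3$, then (A.2) and homogeneity show that the integrals of such a product under $\Lambda$ and $\Lambda'$ differ by at most $2^{2\nu+3}e^H\tau$. The three differences in Lemma A.3 are therefore at most $e^{(C\nu-m)\lambda}$. This is at most $\delta^2$ if the constant in (3.1) is large enough. ∎

**Proof of Proposition 3.4.** We claim that a non-zero, finitely supported signed measure on a product space, whose margins of orders $0,\dots,a$ all vanish, has at least $2^a$ negative atoms. For $a=0$, this holds because the total mass is zero. For $a\ge1$, choose a coordinate that is not constant on the support. At least two of its level sets carry non-zero restrictions of the measure. Their margins of orders $0,\dots,a-1$ vanish, and the claim follows by induction.

Take $a=\lfloor\log_2r\rfloor+1$. Let $P_j$ and $P'_j$ be the laws of the ratios in (P). They have the same margins of order $a$, and $P_j$ has at most $r<2^a$ atoms. The univariate margins force $P'_j$ to have finite support. By the claim, $P'_j-P_j=0$. This holds for every $j$, so $\Lambda'=\Lambda$. ∎

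**Proof of Corollary 3.5.** Fix $c\in\mathcal C_*$. For each $j$, the sets
$$
\{i:R_{ij}>n+1/2-kc_j\}\quad\text{and}\quad\{i:1-F_j(X_{ij})\le kc_j/n\}
$$
are nested. The difference of their cardinalities has $L^2$ norm at most $\sqrt k+1$, and it is zero if $c_j=0$. The union over $j$ of the second sets has a binomial cardinality, with mean $k\ell_{k/n}(c)\le km$. Therefore $\|\widehat\ell_{n,k}(c)-\ell(c)\|_2\le3m/\sqrt k+\beta$.

By Markov's inequality, $\sum_c\{\widehat\ell_{n,k}(c)-\ell(c)\}^2\le\tau^2/16$ with the stated probability. On this event, (i) is immediate. For $\theta$ as in (ii), we get $|\ell(\cdot\,;\theta)-\ell|\le\tau/2$ on $\mathcal C_*$. Both functions are $1$-Lipschitz for $\|\cdot\|_1$. So they differ by at most $\tau/2+2m/L\le\tau$ at every point of $[0,1]^d$ of order at most $m$, and Theorem 3.3 applies. ∎
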